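# Dimension reduction of cryo-EM images and the number of scores that determine a generic molecule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction replaces a stack of cryo-EM images by its mean, its covariance and $r$ linear scores per image. We ask how small $r$ can be if the 3D structure is to remain recoverable. We treat generic molecules with a Hermite expansion of large order $L$, imaged in uniformly random orientations and Gaussian noise, without shifts or contrast transfer functions. For every fixed $d\ge3$, the least $r$ for which the mean, the covariance and the score moments up to order $d$ determine the molecule has exact order $L^{3/d}$. This order is attained by generic row-and-column reductions, of the kind used in multilinear principal component analysis (MPCA). If moments of all orders are used, $O(K)$ such scores identify $K$ conformations, however large $L$ is. In contrast, rotation-invariant reductions such as population PCA and steerable PCA need at least order $L$ scores for a single conformation. When the noise includes a generic isotropic background, the positive results hold for the leading even and odd MPCA eigenvectors themselves. In particular, for fixed $L$ and noise level $\sigma\to\infty$, an MPCA core of side $O(\sqrt L)$ retains the $\sigma^6$ sample complexity of the full images.

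***Keywords—*** Cryo-EM, Identifiability, Method of Moments, Multilinear Principal Component Analysis, Rank Selection, Sample Complexity.

## 1 Introduction

Cryogenic electron microscopy (cryo-EM) recovers the 3D structure of a molecule from many noisy 2D projections whose orientations are unknown. The datasets are large, and the images are often reduced before they are analyzed. Chung et al. [6] proposed a two-stage dimension reduction (2SDR), in which MPCA compresses the rows and columns of each image to a small core and PCA then compresses the core. In their 80S ribosome example, a $360\times360$ image becomes a $26\times26$ core and then 152 scores. They select these ranks by a risk estimate and an information criterion.

The purpose of the experiment, however, is the 3D structure. We therefore ask how far the images can be reduced before the structure is lost, and how many additional images a given reduction costs.

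Section 1.1 describes the image model, Section 1.2 the reductions, and Section 1.3 the earlier work on moments. Section 2 proves that the number of scores needed at moment order $d$ is of order $L^{3/d}$ for generic molecules in this model. Section 3.1 treats several conformations and separates MPCA-type reductions from PCA. Section 3.2 passes to the MPCA eigenvectors, assuming a generic noise background, and converts moment orders into numbers of images. Section 4 discusses the scope of the results.

### 1.1 Image model

Let $\varphi_m$ be the standard Gaussian density on $\mathbb R^m$, and let $\mathcal P_L$ be the real polynomials of degree at most $L$ on $\mathbb R^3$. A *molecule* is a function $P(\nabla)\varphi_3$ with $P\in\mathcal P_L$, that is, a Hermite expansion of order $L$. We identify it with $P$. Two molecules are *equivalent* if they differ by an element of $O(3)$.

Let $R$ be uniform on $SO(3)$, with columns $e_1,e_2,e_3$. The projection of the molecule along $e_3$ is $Z(\partial_x,\partial_y)\varphi_2$, where
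$$Z(x,y)=P(xe_1+ye_2)=\sum_{i+j\le L}Z_{ij}x^iy^j. \tag{1.1}$$
Put $p=L+1$. In the orthonormal basis of products of Hermite functions, the projection is the $p\times p$ matrix $\Pi_RP=T[Z_{ij}]T^\top$. Here $T$ is a fixed invertible triangular matrix that links only indices of equal parity. Thus an image has about $L^2$ coordinates and a molecule has about $L^3/6$.

Projections lie in the space $\mathcal I$ of matrices supported on $i+j\le L$. Rotations and reflections of the plane act orthogonally on $\mathcal I$. We observe $n$ independent copies of
$$X=\Pi_RP+W+\sigma\mathcal E. \tag{1.2}$$
The three terms are independent and $\mathcal E$ has i.i.d. standard normal entries. The background $W\sim N(0,\Omega)$ lies in $\mathcal I$ and is isotropic, meaning that $\Omega$ commutes with $O(2)$. Both $\sigma$ and $\Omega$ are known. The case $\Omega=0$ is allowed everywhere except in Theorem 3.

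### 1.2 PCA, MPCA and the retained data

A linear reduction is a subspace $G\subset\mathbb R^{p\times p}$ of dimension $r$, with orthogonal projection $\pi_G$. The *retained data* are the sample mean and sample covariance of the full images, together with the scores $\pi_GX_1,\dots,\pi_GX_n$.

We call $G$ *steerable* if it lies in $\mathcal I$ and is invariant under rotations of the plane. Every eigenspace of $\mathrm{Cov}(\mathrm{vec}\,X)$ with eigenvalue above $\sigma^2$ is steerable. Population PCA that keeps whole eigenspaces is therefore steerable. The steerable PCA of Zhao et al. [14] has this property at every sample size.

MPCA [10, 13] instead forms a core $A^\top XB$. In our model the row and column covariances coincide, so we take $B=A$. By reflection symmetry, their eigenvectors can be taken *even* or *odd*, that is, supported on the even or on the odd indices. Let $\mathcal A_k$ be the vector space of $p\times2k$ matrices with $k$ even and $k$ odd columns. For $A\in\mathcal A_k$, let $G_A$ be the reduction whose scores are the entries of $A^\top XA$. Its dimension is at most $4k^2$.

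For $d\ge2$ put
$$\Phi_{G,d}(P)=\Big(\mathrm E\,\Pi_RP,\ \ \mathrm E(\Pi_RP)^{\otimes2},\ \ \mathrm E(\pi_G\Pi_RP)^{\otimes j},\ j\le d\Big).$$
We say that $G$ *determines $P$ at order $d$* if every $P'\in\mathcal P_L$ with $\Phi_{G,d}(P')=\Phi_{G,d}(P)$ is equivalent to $P$.

### 1.3 Kam's theorem and the method of moments

Let $\mathcal H_\ell$ be the homogeneous harmonic polynomials of degree $\ell$, with the inner product of the uniform probability on the sphere. Put $J=\lfloor L/2\rfloor$ and $\nu_i=L-2(J-i)\in\{2i,2i+1\}$. Every molecule has a unique expansion
$$P(\xi)=\sum_{i=0}^J(|\xi|^2-1)^{J-i}\phi_i(\xi),\qquad \phi_i=\sum_{\ell\le\nu_i}\phi_{i,\ell},\quad\phi_{i,\ell}\in\mathcal H_\ell. \tag{1.3}$$
Let $\mathsf C_\ell(P)$ be the matrix whose rows are the $\phi_{i,\ell}$, written in an orthonormal basis. It has $s_\ell=\lfloor(L-\ell)/2\rfloor+1$ rows and $2\ell+1$ columns. We say that $P$ has *full rank* if all these matrices do.

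Write $u(\theta)=e_1\cos\theta+e_2\sin\theta$, and let $\mathsf P_\ell$ be the Legendre polynomial. The Funk–Hecke formula gives
$$\mathrm E\,[H(u(\theta))\mid u(\theta')]=\mathsf P_\ell(\cos(\theta-\theta'))\,H(u(\theta')),\qquad H\in\mathcal H_\ell. \tag{1.4}$$
Hence the second moment of (1.1), at two points with radii $\rho,\rho'$ and angle $\theta$ between them, is
$$\sum_\ell\mathsf P_\ell(\cos\theta)(\rho\rho')^\ell\sum_{i,i'}(\rho^2-1)^{J-i}(\rho'^2-1)^{J-i'}\langle\phi_{i,\ell},\phi_{i',\ell}\rangle. \tag{1.5}$$
So the second moment is an injective linear function of the Gram matrices $\mathsf C_\ell\mathsf C_\ell^\top$, and the mean gives the constants $\phi_{i,0}$. This is Kam's theorem [11]: $P'$ has the same image mean and covariance as $P$ exactly when
$$\phi'_{i,\ell}=O_\ell\,\phi_{i,\ell}\ \text{ for all } i,\ell,\qquad O_\ell\in O(\mathcal H_\ell),\quad O_0=1. \tag{1.6}$$
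These $P'$ form the *covariance class* of $P$, which we equip with the measure induced by Haar measure.

At high noise, the sample complexity is $\sigma^{2d}$ when $d$ is the first moment order that identifies the signal [1, 3, 4]. For full images in spherical-harmonic models, Fan et al. [7] proved that third moments identify a generic molecule locally, as conjectured by Bandeira et al. [3]. Balanov et al. [2] proved generic identifiability from the first three moments under an assumption on the radial shells. These works proceed inductively in the frequency, and we borrow that idea. Recovery degree by degree from polynomial moments appears in Goncharov [8] and in Kurlberg and Zickert [12].

The work closest to our question is that of Hoskins et al. [9], who reconstruct numerically from moments restricted to data-driven subspaces of the images. Bendory et al. [5] show that few generic linear measurements of a bispectrum determine a one-dimensional signal. Such genericity is unavailable here, because all our measurements are built from one matrix $A$ with far fewer than $L^3$ entries. We know of no earlier result that finds the necessary size of the image subspace.

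## 2 Structure determination from a reduced core

Unless stated otherwise, "almost every" refers to Lebesgue measure.

**Theorem 1.** *For every $d\ge3$ there is a constant $C_d$ such that the following hold for $L\ge C_d$.*

*(a) If $k\ge C_dL^{3/(2d)}$, then $G_A$ determines $P$ at order $d$ for almost every $(P,A)\in\mathcal P_L\times\mathcal A_k$.*

*(b) Let $P$ have full rank, and let $G$ be any reduction whose dimension satisfies $\binom{r+d}{d}\le L^3/15$. Then $G$ fails to determine at order $d$ almost every molecule in the covariance class of $P$.*

Part (b) covers every reduction chosen from the population mean and covariance, including both stages of 2SDR, since such a reduction is constant on a covariance class. Together the two parts show that the critical number of scores has order $L^{3/d}$.

The proof of (a) has four steps.

- **Step 1.** Obtain simple *block scores* as limits of core entries (Section 2.1).
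- **Step 2.** Show that products of few scores detect every function in a large space (Section 2.2).
- **Step 3.** Recover the blocks one after another (Section 2.3).
- **Step 4.** Return from the limit to almost every core (Section 2.4).

We repeatedly use the fact that a polynomial which is nonzero at one complex point is nonzero at almost every real point.

### 2.1 Block scores as limits of core entries

Partition $\{0,\dots,J\}$ into intervals, called blocks, and fix angles $\theta_1,\dots,\theta_c$. The *block scores* of $\mathcal B=\{i,\dots,i+M\}$ are the functions of $R$ given by
$$f_{\mathcal B,t}=\sum_{m=0}^M\sum_\ell D_{m\ell}(\partial_\theta)\,\phi_{i+m,\ell}(u(\theta))\Big|_{\theta=\theta_t},\qquad 1\le t\le c. \tag{2.1}$$
Here $D_{m\ell}$ is a real polynomial of degree exactly $m$, which may depend on $\mathcal B$ and $t$, and $D_{0\ell}=1$. The scores of a singleton $\{i\}$ are thus $\phi_i(u(\theta_t))$.

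Number the blocks in increasing order, let $\mathrm{bl}(i)$ be the number of the block containing $i$, and put
$$P_\epsilon=\sum_i\epsilon^{\mathrm{bl}(i)}(|\xi|^2-1)^{J-i}\phi_i. \tag{2.2}$$
Say that the partition has *cost* at most $s$ if all the numbers $J-\min\mathcal B$ lie in $I+I'$, for sets $I,I'$ of nonnegative integers with $|I|+|I'|\le s$. An arithmetic progression of $m$ block starts contributes at most $2\lceil\sqrt m\rceil$ to the cost.

**Lemma 1.** *Suppose that the cost is at most $s$ and $k\ge cs$. For almost all angles in $(0,\pi/2)^c$ there are $A\in\mathcal A_k$ and block scores (2.1) such that each block score is the limit, as $\epsilon\to0$, of a linear function of $A^\top(\Pi_RP_\epsilon)A$. These linear functions do not depend on $\phi$ or $R$.*

*Proof.* Since $T$ is invertible and preserves parity, choosing a column of $A$ amounts to choosing an even or odd linear functional on univariate polynomials of degree at most $L$. For each angle $\theta$ and each $a\in I$, $b\in I'$, take the even and odd parts of the Taylor coefficient functionals
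$$g\mapsto[\alpha^a]\,g\big(\sqrt{\cos^2\theta+\alpha}\big),\qquad g\mapsto[\beta^b]\,g\big(\sqrt{\sin^2\theta+\beta}\big).$$
The core then gives $[\alpha^a\beta^b]Z(x,y)$, where $x^2=\cos^2\theta+\alpha$ and $y^2=\sin^2\theta+\beta$.

At this point $x^2+y^2-1=\alpha+\beta$. The polar angle is $\theta+\psi$, where $\psi=\frac12(\beta\cot\theta-\alpha\tan\theta)$ up to terms of higher order. A term $(|\xi|^2-1)^jH$ with $H\in\mathcal H_\ell$ therefore contributes
$$[\alpha^a\beta^b]\ (\alpha+\beta)^j(1+\alpha+\beta)^{\ell/2}H(u(\theta+\psi)).$$
Put $m=a+b-j$. The contribution vanishes if $m<0$. Otherwise it is $D(\partial_\theta)H(u(\theta))$ with $\deg D\le m$, and the coefficient of $\partial_\theta^m$ is
$$\frac1{2^m\,m!}\sum_v(-1)^v\binom mv\binom j{a-v}\tan^{2v-m}\theta.$$
This Laurent polynomial in $\tan\theta$ is nonzero because $0\le a\le j+m$. Hence $\deg D=m$ for almost every $\theta$.

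For a block starting at $i$, choose $a+b=J-i$ and divide by $\binom{a+b}{a}\epsilon^{\mathrm{bl}(i)}$. Earlier blocks contribute nothing, later blocks contribute $O(\epsilon)$, and the block itself contributes (2.1). ∎

### 2.2 Products of scores

Put $u=u(\theta_1)$ and $v=u'(\theta_1)$. For a complex harmonic $H$ of degree $\ell$ and $0\le m\le\ell$, let
$$F_{\ell,m}[H]=\partial_u^{\ell-m}\partial_v^mH,$$
which is a function of $R$. We need three facts about these functions.

**(F1)** We have
$$H(u\cos\psi+v\sin\psi)=\sum_m\frac{\cos^{\ell-m}\psi\,\sin^m\psi}{(\ell-m)!\,m!}F_{\ell,m}[H].$$
So the terms $D_{m\ell}(\partial_\theta)H(u(\theta))|_{\theta_1}$ with $m\le\ell$ are related to the $F_{\ell,m}[H]$ by an invertible triangular matrix that does not depend on $H$. The terms with $m>\ell$ are also fixed combinations of the $F_{\ell,m'}[H]$.

**(F2)** Identify the complex harmonics of degree $\ell$ with the degree-$\ell$ part $\mathcal Q_\ell$ of the ring $\mathcal Q=\mathbb C[x,y,z]/(x^2+y^2+z^2)$. As a function of the frame $(u,v,u\times v)$, $F_{\ell,m}[H]$ is the matrix coefficient of the irreducible representation $\mathcal Q_\ell$ between $x^{\ell-m}y^m$ and $H$. These monomials are independent in $\mathcal Q_\ell$. By Schur orthogonality, different degrees $\ell$ are orthogonal, and $\sum_mF_{\ell,m}[H_m]=0$ forces every $H_m=0$.

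**(F3)** For $\omega=(\ell,m,\mu)$ put $F_\omega=F_{\ell,m}[Y_{\ell\mu}]$, where $Y_{\ell\mu}$ is the complex spherical harmonic of weight $\mu$. Then
$$F_\omega F_{\omega'}=\kappa F_{\omega+\omega'}+(\text{matrix coefficients of lower degree}),\qquad\kappa\ne0.$$
Indeed, $\mathcal Q_{\ell+\ell'}$ occurs once in $\mathcal Q_\ell\otimes\mathcal Q_{\ell'}$, and the other constituents have lower degree. Up to scale, multiplication in $\mathcal Q$ is the projection onto $\mathcal Q_{\ell+\ell'}$. Since $\mathcal Q$ is a domain, a product of weight vectors is a nonzero weight vector.

Define
$$\Delta(N,M)=\{(\ell,m,\mu)\in\mathbb Z^3:\ |\mu|\le\ell\le N,\ 0\le m\le\min(\ell,M)\},$$
and let $\mathcal W(N,M)$ be the span of the $F_\omega$ with $\omega\in\Delta(N,M)$. We call $\ell$ the degree of $\omega$.

**Lemma 2.** *Let $S_1,\dots,S_h\subset\Delta(N,N)$ satisfy $\Delta(N,M)\subset S_1+\dots+S_h$. If $f\in\mathcal W(N,M)$ and $\mathrm E[fF_{\omega_1}\cdots F_{\omega_h}]=0$ for all $\omega_t\in S_t$, then $f=0$.*

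*Proof.* Suppose that $f_\ell$ is the nonzero component of $f$ of lowest degree. By (F2) and (F3), $\mathrm E[f_\ell F_\omega]=0$ for every $\omega\in\Delta(N,M)$ of degree $\ell$. The complex conjugate of $f_\ell$ is a combination of these $F_\omega$, so $f_\ell=0$, a contradiction. ∎

We next construct small sets $S_t$. Their elements must have degree well below $N$, so that they can be supplied by blocks already recovered.

**Lemma 3.** *Let $h\ge2$ and $N\ge200$, and let $M=0$ or $200\le M\le N$. There are $S_1,\dots,S_h\subset\Delta(0.6N,0.6M)$ whose sum contains $\Delta(N,M)$, with*
$$|S_t|\le C\,(N^2(M+1))^{1/h}.$$
*If $M=0$, $h=2$ and $N$ is large, one may require instead that $|S_2|\le N/100$ and that $S_1$ has at most $q$ elements of each degree. The constants $C$ and $q$ are absolute.*

*Proof.* For $\mu\ge0$ write
$$(\ell,m,\mu)=\begin{cases}m(1,1,1)+(\mu-m)(1,0,1)+(\ell-\mu)(1,0,0),&m\le\mu,\\ \mu(1,1,1)+(m-\mu)(1,1,0)+(\ell-m)(1,0,0),&m>\mu.\end{cases}$$
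For $\mu<0$ change the sign of the last coordinate. In each of the four cases $\omega=\sum_{j=1}^3x_jg_j$ with $0\le x_j\le b_j$. Here $b_j=M$ if $g_j$ has middle coordinate 1, and $b_j=N$ otherwise. In particular $b_1=M$.

Put $a_j=\lfloor b_j/100\rfloor+1$ and write $x_j=2a_jy_j+z_j$, with $0\le z_j<2a_j$ and $0\le y_j\le50$. Together the $z_j$ have at most $\log_2((N+1)^2(M+1))+3$ binary digits. Divide the digit positions into $h$ nearly equal groups. This writes $z_j=\sum_tz_j^{(t)}$. Put
$$\omega_t=\sum_j\big(z_j^{(t)}+\mathbf 1_{\{t\le2\}}a_jy_j\big)g_j,$$
and let $S_t$ be the set of all $\omega_t$ that arise. Then $\sum_t\omega_t=\omega$, and the bound on $|S_t|$ holds. The degree of $\omega_t$ is at most $0.5N+0.06N+6\le0.6N$. Its middle coordinate is zero if $M=0$, and otherwise at most $0.5M+0.04M+4\le0.6M$.

For the last assertion, note that $x_1=0$. Give group 2 all digits of $z_2$ except the lowest $b$, and give group 1 all other digits. Then $|S_2|\le2\cdot51^2(2^{-b}N+1)$, which is at most $N/100$ for a large constant $b$ and large $N$. An element of $S_1$ is determined by its degree, the sign, $y_2$, $y_3$ and the lowest $b$ digits of $z_2$. So $q=2\cdot51^2\cdot2^b$ suffices. ∎

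### 2.3 Recovery from block scores

The next lemma starts the induction.

**Lemma 4.** *For every $i_1\ge1$ there is $i_0\ge i_1$ such that the following holds for $J\ge i_0$ and almost every $\phi$. If the variables $\phi_i(u(\theta))$, $i\le i_0$, $\theta\in\mathbb R$, have the same joint moments up to order 3 as those of $\phi'$, then an element of $O(3)$ moves $\phi'$ so that $\phi'_i=\phi_i$ for all $i\le i_1$.*

*Proof.* Put $\ell_0=2i_1+1$ and $i_0=(\ell_0+3)^2+\ell_0$. For almost every $\phi$, the parts of degree at most $\ell_0+2$ of $\phi_0,\dots,\phi_{i_0}$ span $\bigoplus_{\ell\le\ell_0+2}\mathcal H_\ell$.

By (1.4), the first two moments give $\phi_i'=O\phi_i$ for $i\le i_0$, where $O=\bigoplus O_\ell$ is orthogonal and $O_0=1$. Applying an element of $O(3)$, we may assume $O_1=I$.

Let $g_1\in\mathcal H_1$ be the odd part of $\phi_1$ if $L$ is even, and the odd part of $\phi_0$ if $L$ is odd. Let $g_2=\phi_{1,2}$, which is the even part of $\phi_1$ minus its mean. Since $u(\pi)=-u(0)$, both $g_1(e_1)$ and $g_2(e_1)$ are affine functions of the given variables. For $g\in\{g_1,g_2\}$, (1.4) yields
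$$\mathrm E[\phi_i(u(\theta))\,g(e_1)\,\phi_{i'}(e_1)]=\sum_\ell\mathsf P_\ell(\cos\theta)\langle g\phi_{i,\ell},\phi_{i'}\rangle.$$
Each inner product on the right is therefore the same for $\phi$ and $\phi'$. By the spanning property, the following identity holds on the sphere:
$$O(gH)=(Og)(OH),\qquad H\in\mathcal H_\ell,\ \ell\le\ell_0. \tag{2.3}$$

For linear $H,H'$, (2.3) gives $\langle g_2H,H'\rangle=\langle(Og_2)H,H'\rangle$, so $Og_2=g_2$. Thus $O$ fixes $g_1\mathcal H_1$, $g_2$ and $g_2^2$, and hence their components of degree 2. These components span $\mathcal H_2$ when $g_1=z$ and $g_2=xy+xz$. Indeed, those of $g_1\mathcal H_1$ and $g_2$ span the orthogonal complement of $x^2-y^2$, while $\langle g_2^2,x^2-y^2\rangle=2/105$. They therefore span for almost every $\phi$, and $O_2=I$.

For the same example, the ideal $(g_1,g_2,x^2+y^2+z^2)$ contains every form of degree at least 3. So, for almost every $\phi$ and $3\le\ell\le\ell_0$, the components of degree $\ell$ of $g_1\mathcal H_{\ell-1}+g_2\mathcal H_{\ell-2}$ span $\mathcal H_\ell$. By (2.3) and induction, $O_\ell=I$ for all $\ell\le\ell_0$. ∎

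In what follows the indices $0,\dots,i_0$ are singleton blocks and $c\ge4i_0+3$. For these indices, $\phi_i(u(\theta))$ is a trigonometric polynomial of degree at most $2i_0+1$. Its values and derivatives at every angle are then fixed linear combinations of its $c$ scores, so Lemma 4 applies.

**Proposition 1.** *For every $d\ge3$ there is $c$, and for all large $L$ a partition of cost $O_d(L^{3/(2d)})$, with the following property. For almost all angles, any block scores (2.1) and almost every $\phi$, each $\phi'$ that satisfies (1.6) and has the same joint moments of block scores up to order $d$ is equivalent to $\phi$. For $d=3$ all blocks are singletons.*

*Proof.* Let $i_1\ge100$ be a large constant depending on $d$, and let $i_0$ be at least as large as in Lemma 4. We may assume $\phi_i'=\phi_i$ for $i\le i_1$.

*The inductive step.* Let $\mathcal B=\{i,\dots,i+M\}$ with $i>i_1$, and suppose that $\phi$ and $\phi'$ agree on all earlier blocks. The partitions below have $M\le i/100$, so $N=\nu_{i+M}\le2.1i$. We shall prove that, for almost every $\phi$,

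$(*)$ if $f\in\mathcal W(N,M)$ and $\mathrm E[ff_1\cdots f_{d-1}]=0$ for all scores $f_1,\dots,f_{d-1}$ of earlier blocks, then $f=0$.

Granting $(*)$, apply it to $f=f_{\mathcal B,1}-f'_{\mathcal B,1}$, which lies in $\mathcal W(N,M)$ by (F1). We get $f=0$. By (F1) and (F2), the components of degree $\ell\ge M$ agree throughout $\mathcal B$. For $\ell<M$, the earlier $\phi_{i',\ell}$ number at least $2\ell+1$, so they span $\mathcal H_\ell$ for almost every $\phi$. Hence $O_\ell=I$ in (1.6), and these components agree too. This completes the step.

Property $(*)$ says that a matrix with entries polynomial in $\phi$ has full column rank. It suffices to check it at one complex $\phi$, which may depend on $\mathcal B$.

Call the blocks contained in $[0.8i,i)$ *slots*. Their polynomials may have any degree up to $1.6i>0.6N$. By (F1), a slot with $M'+1$ indices can be given the score $F_\omega$ for any $\omega\in\Delta(0.6N,M')$. For a singleton slot with index at most $i_0$, any $F_\omega$ of degree at most $0.6N$ can be obtained as a linear combination of its scores.

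*The case $d\ge4$.* Let $\lambda\ge100$ be a large constant, and let $\hat\imath$ be the largest power of $1.1$ not exceeding $i$. Beyond $i_0$, a block starting at $i$ has $M(i)+1$ indices, where
$$M(i)=\lfloor\hat\imath^{\,1-3/d}/\lambda\rfloor.$$
The last block is cut off at $J$. After choosing $\lambda$ and $i_1$, take $i_0$ so large that $M(i)\ge200$ for $i>i_0$.

The block starts in $[1.1^j,1.1^{j+1})$ form an arithmetic progression with $O_d(1.1^{3j/d})$ terms. Summing their square roots shows that the cost is $O_d(L^{3/(2d)})$.

By Lemmas 2 and 3 with $h=d-1$, property $(*)$ holds if each element of $S_1\cup\dots\cup S_h$ can be given its own slot. There are two ranges of $i$.

- If $i\le i_0$, then $M=0$. There are $O_d(i^{2/3})$ elements and at least $0.2i-1$ slots, which is enough when $i_1$ is large.
- If $i>i_0$, apply Lemma 3 with $M(i)\ge M$. The number of elements is at most $C'_d(i^{3-3/d})^{1/(d-1)}=C'_d\,i^{3/d}$, with $C'_d$ independent of $\lambda$. The number of slots is at least $0.2i/(M(i)+1)-2\ge0.1\lambda i^{3/d}-2$, which is enough when $\lambda$ is large. Each slot is either a singleton with index at most $i_0$, or has $M'\ge0.72M(i)-1\ge0.6M(i)$. So it can carry any of the elements.

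*The case $d=3$.* All blocks are singletons, so the cost is $O(\sqrt L)$ and $M=0$. Now there are too few slots for one element each, and we use the second part of Lemma 3. For large $i_1$ there are at least $N/11$ slots, and $\lfloor N/20\rfloor\ge q$.

Give each element of $S_2$ its own slot. List $S_1$ by increasing degree and deal it cyclically into $\lfloor N/20\rfloor$ further slots. Each of these receives at most $20q$ elements, all of different degrees. Let its polynomial $\phi_{i'}$ be the sum of the corresponding $Y_{\ell\mu}$.

If $f\in\mathcal W(N,0)$ and $\omega_2\in S_2$, then $fF_{\omega_2}$ is a function of $u$ alone. By (1.4),
$$\mathrm E[fF_{\omega_2}\phi_{i'}(u(\theta_t))]=\sum_{(\ell,0,\mu)\text{ in the slot}}\mathsf P_\ell(\cos(\theta_t-\theta_1))\ \mathrm E[fF_{\omega_2}Y_{\ell\mu}(u)].$$
Take $c>20q$. For almost all angles, any $20q$ of the functions $\mathsf P_\ell(\cos(\cdot-\theta_1))$, $\ell\le L$, are linearly independent on $\theta_2,\dots,\theta_c$. If the left side vanishes for every $t$, then so does each expectation on the right. Since $F_{(\ell,0,\mu)}=\ell!\,Y_{\ell\mu}(u)$, Lemma 2 gives $f=0$. ∎

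**Corollary 1.** *For large $L$, the first three moments of the full image determine almost every $P\in\mathcal P_L$ up to equivalence.*

*Proof.* Let $\tilde\phi_i$ be the harmonic polynomial that agrees on the sphere with the sum of the homogeneous parts of $P$ of degrees $\nu_i$ and $\nu_i-1$. The map $\phi\mapsto\tilde\phi$ is an invertible row operation on each $\mathsf C_\ell$, so it preserves equivalence and (1.6). By (1.1), each $\tilde\phi_i(u(\theta))$ is a linear function of the image. Apply Proposition 1 with $d=3$ to $\tilde\phi$. ∎

### 2.4 Proof of Theorem 1

Uniqueness need not survive the perturbation from $\epsilon=0$ to $\epsilon\ne0$, but the rank of a Jacobian does. We use the following form of the Jacobian criterion (compare [3]).

**Lemma 5.** *Let $L\ge5$, and let $\mathcal V\subset\mathcal P_L$ be an $O(3)$-invariant subspace that contains a molecule of full rank. Let $\Phi$ be an invariant polynomial map on $\mathcal V$ whose rank is at least $\dim\mathcal V-3$ at some point. Then the fiber of $\Phi$ through almost every point of $\mathcal V$ is a finite union of orbits.*

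*Proof.* Generic orbits have dimension 3, so the maximal rank is $\dim\mathcal V-3$. Let $S$ be the set where the rank is smaller. The semialgebraic set $\Phi(S)$ has dimension less than $\dim\mathcal V-3$. Hence $\Phi^{-1}(\Phi(S))$ is semialgebraic with empty interior, and so is null.

A fiber that avoids $S$ is a semialgebraic 3-manifold and has finitely many components. The differential of any invariant polynomial vanishes on the kernel of the Jacobian of $\Phi$ at generic points, and by continuity at all points outside $S$. So invariant polynomials are constant on each component. They separate the orbits of a compact group, and the lemma follows. ∎

*Proof of Theorem 1(a).* Take the partition of Proposition 1, and the matrix $A\in\mathcal A_{k'}$ of Lemma 1 with $k'=O_d(L^{3/(2d)})$.

Let $\Psi_0(\phi)$ consist of the constants $\phi_{i,0}$, the Gram matrices, and the moments of the block scores up to order $d$. At almost every $\phi$ its rank is locally constant and its fiber is one orbit. That rank is therefore at least $\dim\mathcal P_L-3$.

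Replace the block scores by their approximations from Lemma 1. This gives polynomial maps $\Psi_\epsilon$ whose coefficients converge to those of $\Psi_0$, so the rank bound holds for some $\epsilon\ne0$. Now $\phi\mapsto P_\epsilon$ is a linear isomorphism, and by (1.5), $\Psi_\epsilon(\phi)$ is a linear function of $\Phi_{G_A,d}(P_\epsilon)$. Thus $\Phi_{G_A,d}$ has rank at least $\dim\mathcal P_L-3$ at some point.

When the moments are written in terms of core entries, the Jacobian is polynomial in $(P,A)$. So the rank bound holds for almost every $A\in\mathcal A_{k'}$. By Lemma 5, for almost every $(P,A)$ only finitely many equivalence classes have the same moments as $P$.

It remains to exclude the wrong classes. Let $P'$ represent one of them. By Corollary 1, one of the first three moments of the full image differs between $P$ and $P'$. The difference is a nonzero multilinear form in at most six vectors of $\mathbb R^p$. Append to $A$ six even columns $a_j^+$ and six odd columns $a_j^-$. For almost every choice, the form is nonzero at the vectors $a_j^++a_j^-$, so a moment of the enlarged core distinguishes $P'$ from $P$. There are finitely many $P'$, and Fubini's theorem gives (a) for every $k\ge k'+6$. ∎

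*Proof of Theorem 1(b).* By (1.6), the covariance class is a product over $\ell\ge1$ of Stiefel manifolds of $t_\ell$-frames in $\mathbb R^{2\ell+1}$, where $t_\ell=\min(s_\ell,2\ell+1)$. For large $L$ its dimension is at least
$$\sum_\ell\ell\,t_\ell\ \ge\sum_{L/5\le\ell\le L}\frac{\ell(L-\ell)}2\ \ge\ \frac{L^3}{14}.$$
On this class, $\Phi_{G,d}$ is analytic and has at most $\binom{r+d}d\le L^3/15$ distinct nonconstant coordinates. Its rank is locally constant almost everywhere. At such points its fiber has dimension greater than 3, and so is not a single orbit. ∎

## 3 Cryo-EM applications

Chung et al. [6] use dimension reduction to separate conformations, and they discuss steerable PCA as a related approach. Section 3.1 addresses both topics. Section 3.2 replaces the generic matrix $A$ by MPCA eigenvectors and counts images.

### 3.1 Several conformations and comparison with PCA

Suppose that each image comes from one of the molecules $P_1,\dots,P_K$, with positive probabilities $w_1,\dots,w_K$. We say that $G$ *identifies* this mixture if the image mean, the image covariance and the law of $\pi_GX$ determine it among all mixtures of at most $K$ molecules, up to relabeling and equivalence.

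**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $L\ge C$ and $K\ge1$, almost every $(P_1,\dots,P_K)$, and all positive weights.*

*(a) If $k\ge C\sqrt K$, then $G_A$ identifies the mixture for almost every $A\in\mathcal A_k$.*

*(b) No reduction with $r<\min(K,\lfloor L/10\rfloor)$ identifies it.*

*(c) No steerable reduction with $r\le2\lfloor L/5\rfloor$ identifies it.*

*Proof.* Put
$$\mathsf C_\ell^*=\big[\sqrt{w_1}\,\mathsf C_\ell(P_1),\ \dots,\ \sqrt{w_K}\,\mathsf C_\ell(P_K)\big].$$
By (1.5), knowing the second moment is the same as knowing the matrices $\mathsf C_\ell^*\mathsf C_\ell^{*\top}$.

*Part (a).* Let $\mathcal R_\ell$ be the column space of $\mathsf C_\ell^*$. Let $\mathcal V$ be the space of molecules $P$ such that the columns of $\mathsf C_\ell(P)$ lie in $\mathcal R_\ell$ for every $\ell$. Every component of a competing mixture lies in $\mathcal V$.

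We first separate the components. Gaussian deconvolution gives the law $\sum_jw_j\mu_j$ of the noiseless core. Each $\mu_j$ is the image of Haar measure on the connected group $SO(3)$ under a polynomial map. So it gives mass 0 or 1 to every algebraic set, and the Zariski closure $\mathcal Z_j$ of its support has dimension at most 3. The $\mathcal Z_j$ are distinct for almost all parameters, because $P\mapsto A^\top(\Pi_IP)A$ has rank at least 4.

Restrict both mixtures to $\mathcal Z_j$, after removing all closures from either mixture that do not contain $\mathcal Z_j$. Only the components with closure exactly $\mathcal Z_j$ remain. The competitor has at most $K$ components, so it has exactly one for each $j$, with weight $w_j$ and core law $\mu_j$. It therefore suffices to show that the core moments determine $P_1$ within $\mathcal V$.

We prove this first for block scores. Take $i_1=6$ in Lemma 4. Divide the indices beyond $i_0$ into $2K+1$ blocks whose lengths differ by at most one, with the longer blocks first. If there are too few indices, use singletons. The cost is $O(\sqrt K)$, uniformly in $L$.

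Suppose that $P'\in\mathcal V$ has the same block moments as $P_1$ up to order $L+1$. By Lemma 4 we may assume that the two agree at the indices $i\le6$. For one complex choice of $\phi_1,\dots,\phi_6$, their scores supply all six $F_\omega$ of degree 1. Every element of $\Delta(L,L)$ is a sum of at most $L$ such $\omega$. Apply Lemma 2 with $h=L$ and $S_t=\Delta(1,1)$, which contains $0$. It follows, for almost every $P_1$, that $f_{\mathcal B,1}=f'_{\mathcal B,1}$ for every block.

Let $M+1$ be the greatest block length. For $\ell\ge M$, (F1) and (F2) give $\mathsf C_\ell(P')=\mathsf C_\ell(P_1)$. Now let $\ell<M$. Each of the last $2K$ blocks has at least $\ell+1$ indices, all with $\nu_i\ge\ell$. By (F1) and (F2), it imposes $\ell+1$ independent linear conditions on every column of $\mathsf C_\ell(P'-P_1)$. These columns thus lie in a fixed subspace of codimension $2K(\ell+1)$. They also lie in the generic subspace $\mathcal R_\ell$, of dimension at most $K(2\ell+1)$. Hence they vanish, and $P'=P_1$.

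The proof of Theorem 1(a) now applies on $\mathcal V$, with the block moments alone as $\Psi_0$ and the core moments alone as $\Phi$. Three points need comment.

1. If the tuple $(P_1,\dots,P_K)$ is drawn from a nondegenerate Gaussian, then given $\mathcal V$ the molecule $P_1$ has a density on $\mathcal V$. Statements about almost every point of $\mathcal V$ therefore apply to it.
2. The rescaling (2.2) acts on the rows of each $\mathsf C_\ell$. So it carries $\mathcal V$ onto the corresponding space of the rescaled tuple.
3. The space $\mathcal V$ has a spanning set that depends linearly on the tuple. So the rank condition is again the nonvanishing of a polynomial in $(P_1,\dots,P_K,A)$.

This proves (a).

*Parts (b) and (c).* A noiseless score has the form $\sum_{\ell,i}\gamma_{i\ell}(\phi_{i,\ell}\circ R)$, with linear functionals $\gamma_{i\ell}$ on $\mathcal H_\ell$. Expanding these functionals in a basis shows that all $r$ scores depend on $\mathsf C_\ell$ only through $\Gamma_\ell\mathsf C_\ell$, for a fixed real matrix $\Gamma_\ell$ of rank at most $(2\ell+1)r$.

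If $G$ is steerable, its complexification has a basis of eigenvectors for the planar rotations. For each of them, all the $\gamma_{i\ell}$ with given $\ell$ are multiples of one weight functional. In that case $\operatorname{rank}\Gamma_\ell\le r$.

Take $\ell=2$ for (b) and $\ell=\lfloor L/5\rfloor$ for (c). In both cases
$$\operatorname{rank}\Gamma_\ell<\min(s_\ell,K(2\ell+1))=\operatorname{rank}\mathsf C_\ell^*.$$
Choose a unit vector $y$ with $\Gamma_\ell\mathsf C_\ell^*y=0$ and $\mathsf C_\ell^*y\ne0$, and replace $\mathsf C_\ell^*$ by $\mathsf C_\ell^*(I-2yy^\top)$. The mean and covariance are unchanged, and so is every score in every orientation.

At least one $P_j$ has changed. Its replacement is not equivalent to $P_j$, because $\mathsf C_1(P_j)$ is unchanged and has rank 3. It is not equivalent to another component either, because the matrices $\mathsf C_1\mathsf C_1^\top$ of the components are generically distinct. ∎

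### 3.2 The number of images needed after MPCA

The first stage of 2SDR computes eigenvectors at oversized ranks and then truncates them. When the oversized ranks equal $p$, these are the eigenvectors of the row and column covariances. Put
$$\Sigma_{\rm row}=\mathrm E(X-\mathrm EX)(X-\mathrm EX)^\top.$$
For $k\le L/2$, let $A_*$ consist of the $k$ leading eigenvectors of its even block and the $k$ leading eigenvectors of its odd block. This matrix does not depend on $\sigma$. Let $\hat A$ be its sample version.

**Theorem 3.** *Let $\Omega$ range over the positive definite isotropic covariances on $\mathcal I$.*

*(a) For $k\le L/2$, Theorem 1(a) holds with $A=A_*$ for almost every $(P,\Omega)$. For fixed weights, Theorem 2(a) holds with $A=A_*$ for almost every $(P_1,\dots,P_K,\Omega)$.*

*(b) Let $k=\lceil L^\gamma\rceil$, where $0<\gamma<1$ and $3/(2\gamma)\notin\{3,4,\dots\}$, and put*
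$$d=\max\{3,\lceil3/(2\gamma)\rceil\}.$$
*Fix $L\ge L_0(\gamma)$, and let $\sigma\to\infty$ and $n\to\infty$ in (1.2). The following hold for almost every $(P,\Omega)$.*

- *If $n/\sigma^{2d}\to\infty$, then $P$ can be estimated consistently, up to equivalence, from the data retained by $\hat A$, and also from those retained by $A_*$.*
- *If $n/\sigma^{2d}\to0$, there is a fixed inequivalent molecule with the same $A_*$ such that the total variation distance between the two laws of the data retained by $A_*$ tends to zero.*

The proof adapts the known link between moments and sample size [1, 3, 4] to data that also contain the sample covariance of the full images.

**Lemma 6.** *Fix $L$, $P$, $G$ and $d\ge2$, and let $\sigma,n\to\infty$.*

*(i) Suppose that $G$ determines $P$ at order $d$ and $n/\sigma^{2d}\to\infty$. Then $P$ can be estimated consistently, up to equivalence, from the data retained by any $\hat G$ with $\pi_{\hat G}\to\pi_G$ in probability.*

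*(ii) Suppose that $\Phi_{G,d}(P')=\Phi_{G,d}(P)$ and $n/\sigma^{2d+2}\to0$. Then the total variation distance between the laws of the data retained by $G$ tends to zero.*

*Proof.* (i) Average the $j$th Hermite tensors of the images, taken with respect to the known noise covariance. This gives unbiased estimates of $\mathrm E(\Pi_RP)^{\otimes j}$ with variance $O(\sigma^{2j}/n)$. The first two estimates, and the projections of all of them to $\hat G$, are functions of the retained data. Let $\hat P$ minimize their distance from $\Phi_{\hat G,d}(\cdot)$. Then $\Phi_{\hat G,d}(\hat P)-\Phi_{\hat G,d}(P)\to0$ in probability. The second moment keeps $\hat P$ bounded, and every limit point has the same $\Phi_{G,d}$ as $P$.

(ii) Subtract the common mean. Omit the background at first, and let $\delta_j$ be the difference of the $j$th moments of the bounded noiseless scores. For large $\sigma$, Jensen's inequality shows that each noisy score density is at least half the $N(0,\sigma^2I)$ density. The Hermite expansion then gives
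$$\chi^2\le2\sum_{j>d}\frac{\|\delta_j\|^2}{j!\,\sigma^{2j}}=O(\sigma^{-2d-2}).$$
Adding the background cannot increase this divergence. So the two $n\times r$ score matrices can be coupled to equal one matrix $S$, with probability tending to one.

Write the discarded coordinates as $Y+\sigma E$ and $Y'+\sigma E'$, where the white noises $E,E'$ are independent of $(S,Y,Y')$. Put $U=[\mathbf 1,S/\sigma]$, and let $\pi_U$ be the projection onto its column space. Then $U^\top U/n\to I$ in probability. Since the two image covariances agree,
$$U^\top Y=n\Lambda+O_P(\sqrt n),\qquad Y^\top Y=n\Sigma+O_P(\sqrt n),$$
and the same holds for $Y'$ with the same $\Sigma$ and the same $\Lambda=O(1/\sigma)$. Hence $\pi_U(Y-Y')=O_P(1)$ in Frobenius norm.

The matrices $Y^\top(I-\pi_U)Y/n$ and $Y'^\top(I-\pi_U)Y'/n$ converge to $\Sigma$, vanish on its kernel, and differ by $O_P(n^{-1/2})$. So their square roots also differ by $O_P(n^{-1/2})$. By polar decomposition, there is an orthogonal $n\times n$ matrix $Q$, depending only on $(S,Y,Y')$, with
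$$QU=U,\qquad\|Y-QY'\|_F=O_P(1).$$
Multiplying $Y'+\sigma E'$ by $Q$ leaves the retained data unchanged. Given $(S,Y,Y')$, the total variation distance between $Y+\sigma E$ and $QY'+\sigma QE'$ is at most $\|Y-QY'\|_F/\sigma$, which tends to zero in probability. ∎

*Proof of Theorem 3.* (a) We show that the linear map taking $\Omega$ to its contribution to $\Sigma_{\rm row}$ is onto the symmetric matrices that preserve parity.

In the coordinates (1.1), $\Omega$ is a symmetric $O(2)$-invariant polynomial kernel in $(x,y)$ and $(x',y')$. Its contribution is obtained by replacing $y^jy'^{j'}$ by $(T^\top T)_{jj'}$. Let $a,b\le L$ have common parity $e\in\{0,1\}$. The invariant kernel
$$(x^2+y^2)^{(a-e)/2}(x'^2+y'^2)^{(b-e)/2}(xx'+yy')^e$$
is sent to a nonzero multiple of $x^ax'^b$ plus terms of lower total degree. Symmetrization and induction on $a+b$ prove surjectivity.

Consequently, when the molecules are fixed and $\Omega$ has a density, the even and odd blocks of $\Sigma_{\rm row}$ have a joint density. Their eigenvalues are almost surely simple. Since Lebesgue measure is invariant under orthogonal conjugation, their leading eigenspaces almost surely avoid any given null set of pairs of subspaces. Theorems 1(a) and 2(a) depend on $A$ only through such a pair, so (a) follows.

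(b) We have $\gamma>3/(2d)$. By (a), $G_{A_*}$ determines $P$ at order $d$ when $L$ is large. If $n/\sigma^{2d}\to\infty$, the error of the sample row covariance is $O_P(\sigma^2/\sqrt n)=o_P(1)$. So the sample eigenspaces converge, and Lemma 6(i) applies.

For the converse, we show that $G_{A_*}$ does not determine $P$ at order $d-1$. If $d=3$, this holds because the covariance class has dimension greater than 3. If $d\ge4$, then $2\gamma(d-1)<3$, so
$$\binom{4k^2+d-1}{d-1}=o(L^3),$$
and Theorem 1(b) applies. For fixed $\Omega$, the reduction $G_{A_*}$ is constant on each covariance class, and Lebesgue measure on $\mathcal P_L$ is invariant under (1.6). The failure therefore holds for almost every $(P,\Omega)$. Lemma 6(ii), with $d-1$ in place of $d$, completes the proof. ∎

**Corollary 2.** *Fix $L$ and $k$ with $L\ge C_3$ and $C_3\sqrt L\le k\le L/2$, and let $\sigma,n\to\infty$. For almost every $(P,\Omega)$, the data retained by $\hat A$ allow consistent estimation of $P$, up to equivalence, when $n/\sigma^6\to\infty$. When $n/\sigma^6\to0$, even the full images cannot distinguish $P$ from some fixed inequivalent molecule.*

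*Proof.* The first statement follows from Theorem 3(a) and Lemma 6(i), as above. The second is Lemma 6(ii) with $G=\mathbb R^{p\times p}$ and $d=2$. ∎

## 4 Discussion

The results give a reason, beyond speed, for the row-and-column reduction that begins 2SDR. A steerable score has one angular frequency, so it sees one radial combination at each harmonic degree. A product $a^\top Xb$ mixes angular frequencies, and the random orientation of the particles exposes them all. This is why a generic core of bounded size can preserve the structure at every large order $L$, while a bounded number of population principal components cannot. Theorem 3 gives the price of a small core as a higher power of the noise level.

The results have several limitations. The constants in the upper bounds are very large, so the theorems give orders of growth and do not recommend ranks for a particular dataset. The statements about sample size keep $L$ fixed and do not control how the conditioning of the problem depends on $L$. Their lower bounds concern the population basis. The second stage of 2SDR is covered by our lower bounds but not by our upper bounds. For the MPCA eigenvectors we needed a generic isotropic background, and the case $\Omega=0$ remains open for that particular basis. Nonuniform orientations, shifts and contrast transfer functions are not treated.
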